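# A Short Analysis of Q-Learning with Time-Varying Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-time bound of Nanda and Chen for Q-learning with time-varying learning policies. As in their work, the only assumption on the model is that some policy induces an irreducible chain on the states. Our bound on $\mathbb E[\|Q_k-Q^*\|_\infty^2]$ has a smaller variance term than theirs and does not involve the softmax temperature. It holds for all history-dependent policies with action probabilities bounded below, including $\epsilon$-greedy policies. Their printed statement needs two corrections: the stepsize must be at most one, and one exponent in the decay rate is off by one. We show by example that neither correction can be avoided.

The proof rests on one observation. The gradient of the Euclidean Moreau envelope of $\|\cdot\|_\infty^2$ is supported on the nearly maximal coordinates, so to first order no single-coordinate Bellman update increases the envelope. A lower bound on expected visit counts then replaces the Poisson equation, its sensitivity analysis, and every use of stationary distributions or mixing.

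## 1 Introduction

Q-learning [14] estimates the optimal Q-function $Q^*$ of a Markov decision process (MDP) from one trajectory, changing one entry of a table $Q_k$ at each step. The actions are usually chosen with the help of the current table. The law of the samples therefore depends on the iterates and changes as quickly as they do.

Nanda and Chen [9] analyzed this setting for $\epsilon$-softmax policies, assuming only that some policy induces an irreducible chain. Their main theorem says that, with a constant stepsize $\alpha$, the mean-square error decays geometrically to a level $\mathcal O(\alpha)$, with explicit constants. Their proof averages the update over the stationary distribution of the current policy. Most of the work goes into comparing the trajectory with this moving average. That comparison takes a Poisson equation, a five-term decomposition of the noise, perturbation bounds for Poisson solutions and stationary distributions, and mixing estimates for lazy chains.

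We show that the comparison is unnecessary. With a suitable Lyapunov function, the first-order drift is a sum of nonpositive terms, one for each state–action pair, weighted by the expected number of visits to that pair. Extra visits can only help, so it is enough to bound these numbers from below.

### 1.1 Main Contributions

- **An elementary proof.** The argument consists of one lemma about soft thresholding, one lemma counting visits, and one drift computation. The only outside fact it uses is that the Bellman operator is a contraction with fixed point $Q^*$.

- **A stronger bound.** Theorem 1 implies the corrected main theorem of [9] and improves its sample complexity. It needs no continuity of the policy in $Q_k$, so it covers the $\epsilon$-greedy case left open in [9]. Proposition 1 shows that the uncorrected statement is false.

### 1.2 Related Literature

**Q-learning with time-varying policies.** The closest work is [9], from which we take the problem, the assumption, and the exploration constants $r_b$ and $\delta_b$. Liu, Xie and Zhang [8] had earlier obtained mean-square rates for $\epsilon$-softmax policies under stronger ergodicity assumptions. Singh et al. [11] study the regret and sample complexity of online Q-learning, again using sensitivity estimates for Poisson equations.

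**Visit counts.** Tsitsiklis [12] proved asymptotic convergence for essentially arbitrary update orders by trapping the iterates in shrinking cubes. Our Lemma 1 can be read as a smooth counterpart of that argument. Even-Dar and Mansour [7] and Beck and Srikant [2] derived finite-time bounds from covering-time conditions. Wille et al. [15] use reachability within a finite window to handle time-varying soft policies, including $\epsilon$-greedy ones. They study Q-learning with a periodically frozen target, where each inner loop is a regression problem. Our Lemma 2 is an estimate of the same kind, and its comparison with $\pi_b$ and its binomial expansion are adapted from [9]. For a fixed behavior policy, Peng [10] obtains a sharper dependence on $1-\gamma$ than ours using hitting times.

**Lyapunov methods.** Moreau envelopes were brought to contractive stochastic approximation by Chen et al. [5, 6]. Up to a factor of two, our Lyapunov function is their envelope with $\ell_2$ smoothing, whereas [9] uses $\ell_p$ smoothing with $p=2\log(|\mathcal S||\mathcal A|)$. Computing such envelopes by thresholding is standard [1, Chapter 6], and so is taking the drift over several steps; see, e.g., [13]. Chandak [4] gives an elementary analysis without envelopes, for a fixed contraction with martingale-difference noise. The step that we believe is new is the coordinatewise descent property in Lemma 1(3), and its use to dispense with averaging.

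Section 2 fixes the setting, Section 3 states the results, and Section 4 proves the main theorem. The appendices contain the proofs of the two lemmas, the corollaries, and the counterexamples.

## 2 Background

### 2.1 Reinforcement Learning

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $p(s'\mid s,a)$, rewards with $|\mathcal R(s,a)|\le 1$, and discount factor $\gamma\in(0,1)$. Write $\mathcal Y=\mathcal S\times\mathcal A$. The Bellman operator on $\mathbb R^{\mathcal Y}$ is

$$[\mathcal H(Q)](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a').$$

It is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le 1/(1-\gamma)$ [3].

### 2.2 Q-Learning with Time-Varying Learning Policies

Fix a state $S_0$ and a table $Q_0$ with $\|Q_0\|_\infty\le 1/(1-\gamma)$. At step $k$, the agent draws $A_k\sim\pi_k(\cdot\mid S_k)$ and observes $S_{k+1}\sim p(\cdot\mid S_k,A_k)$. It then changes only the entry $Y_k=(S_k,A_k)$:

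$$Q_{k+1}(Y_k)=(1-\alpha)Q_k(Y_k)+\alpha\Big(\mathcal R(Y_k)+\gamma\max_{a}Q_k(S_{k+1},a)\Big).\tag{1}$$

Let $\mathcal F_k=\sigma(S_0,A_0,\dots,A_{k-1},S_k)$, and write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$. We allow $\pi_k$ to be any $\mathcal F_k$-measurable policy, provided that for some constant $\lambda>0$,

$$\pi_k(a\mid s)\ge\lambda\qquad\text{for all }k,s,a.\tag{2}$$

The policies of [9] are

$$\pi_k(\cdot\mid s)=\epsilon\,\frac{\mathbf 1}{|\mathcal A|}+(1-\epsilon)\,\sigma\!\left(\frac{Q_k(s,\cdot)}{\tau}\right),\tag{3}$$

where $\epsilon\in(0,1]$, $\tau>0$, and $\sigma$ is a generalized softmax map into the probability simplex. They satisfy (2) with $\lambda=\epsilon/|\mathcal A|$, as do $\epsilon$-greedy policies.

## 3 Main Results

We work under the assumption of [9].

**Assumption 1.** Some stationary policy $\pi_b$ has an irreducible state transition matrix $P_{\pi_b}$.

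The lazy matrix $(I+P_{\pi_b})/2$ then has a strictly positive power. As in [9], fix an integer $r_b\ge0$ and a number $\delta_b>0$ such that

$$\left(\frac{I+P_{\pi_b}}{2}\right)^{r_b}(s,s')\ge\delta_b\qquad\text{for all }s,s'.\tag{4}$$

### 3.1 Finite-Time Analysis

**Theorem 1.** *Let Assumption 1 and condition (2) hold, let $\alpha\in(0,1]$, and put $\rho=\lambda^{r_b+1}\delta_b$. For every $k\ge0$,*

$$\mathbb E\big[\|Q_k-Q^*\|_\infty^2\big]\le\underbrace{\frac94\|Q_0-Q^*\|_\infty^2\left(1-\frac{\alpha\rho(1-\gamma)}{2}\right)^{k}}_{\text{Bias}}+\underbrace{\frac{72(2r_b+1)}{\rho(1-\gamma)^4}\,\alpha}_{\text{Variance}}.$$

To compare with [9], take $\pi_b$ strictly positive, as is done there. Let $\pi_{b,\min}$ be its smallest action probability, and let $\mu_{\pi_b,\min}$ be the smallest stationary probability of $P_{\pi_b}$.

**Corollary 1** (Theorem 1 of [9], corrected). *Let Assumption 1 hold, let $\pi_k$ be given by (3), and let $\lambda=\epsilon/|\mathcal A|$ and $\alpha\in(0,1]$. For every $k\ge0$,*

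$$\mathbb E\big[\|Q_k-Q^*\|_\infty^2\big]\le 3\|Q_0-Q^*\|_\infty^2(1-\alpha c_1)^k+c_2\alpha+c_3\alpha^2\log^4(c_4/\alpha),\tag{5}$$

*where*

$$c_1=\tfrac12\lambda^{r_b+1}\mu_{\pi_b,\min}\delta_b(1-\gamma),\qquad c_2=\frac{208\,(r_b+1)\log(|\mathcal S||\mathcal A|)}{\lambda^{3r_b+1}\pi_{b,\min}\,\mu_{\pi_b,\min}^3\,\delta_b^3\,(1-\gamma)^4},$$

*and $c_3\ge0$ and $c_4>0$ are arbitrary.*

Here $c_2$ is the constant printed in [9], with its unspecified absolute factor set to $208$. The last term of (5), which carries all the dependence on $\tau$ in [9], can be dropped.

**Corollary 2.** *In the setting of Theorem 1, let $0<\xi\le 2/(1-\gamma)$ and $\alpha=\rho(1-\gamma)^4\xi^2/(144(2r_b+1))$. Then $\mathbb E[\|Q_k-Q^*\|_\infty]\le\xi$ whenever*

$$k\ge\frac{576(2r_b+1)}{\lambda^{2r_b+2}\,\delta_b^2\,(1-\gamma)^5\,\xi^2}\,\log\frac{3\|Q_0-Q^*\|_\infty}{\xi}.$$

The corresponding bound in [9, Corollary 1] has $\lambda^{4r_b+2}\mu_{\pi_b,\min}^4\pi_{b,\min}\delta_b^4$ in place of $\lambda^{2r_b+2}\delta_b^2$, and an extra factor $\log(|\mathcal S||\mathcal A|)$. Both corollaries follow from Theorem 1 by substitution; see Appendix A.

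### 3.2 The Necessity of the Two Corrections

Corollary 1 amends the statement printed in [9] in two places. Both changes agree with the proof given there.

First, the printed $c_1$ contains $\lambda^{r_b}$ instead of $\lambda^{r_b+1}$. Section 4.4 of [9] derives the exponent $r_b+1$, but one factor of $\lambda$ is lost in the appendix subsection that solves the recursion. (When $\lambda\ge\mu_{\pi_b,\min}$, Theorem 1 gives the printed rate as well.)

Second, the printed stepsize condition is $\alpha<1/c_1$. The proof, however, uses the bound $\|Q_k\|_\infty\le1/(1-\gamma)$, which requires $\alpha\le1$.

**Proposition 1.**

1. *There is an MDP with $r_b=1$ on which the printed $c_1$ equals $\lambda/32$ and the following holds. For each $\lambda\in(0,1/2]$ there are an initialization and a temperature $\tau\le1/(1-\gamma)$ for which (5) can hold for all $k$ and all small $\alpha$ only if $c_1\le 8\lambda^2$. Hence the printed bound fails for $\lambda<1/256$, whatever the constants $c_2,c_3,c_4$.*
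2. *For each $\alpha>1$ there is an instance satisfying Assumption 1 and $\alpha<1/c_1$, for either version of $c_1$, on which $\|Q_k-Q^*\|_\infty\to\infty$.*

The examples are in Appendix A.3. They play no part in the proof of Theorem 1.

## 4 Proof of Theorem 1

We record the error dynamics, state the two lemmas, and combine them into a drift inequality over windows of length $m$. Throughout,

$$\theta=\frac{1-\gamma}{2}\le\frac12,\qquad m=2r_b+1,\qquad x_k=Q_k-Q^*.$$

### 4.1 The Error Dynamics

Since $\alpha\le1$, induction shows that the update (1) is a convex combination of two numbers of modulus at most $1/(1-\gamma)$. Each step therefore changes one entry by at most $2\alpha/(1-\gamma)$, and

$$\|x_k\|_\infty\le\frac1\theta,\qquad \|x_j-x_k\|_\infty\le\|x_j-x_k\|_2\le\frac{(j-k)\alpha}{\theta}\quad(j\ge k).\tag{6}$$

Let $G(x)=\mathcal H(Q^*+x)-Q^*-x$. This map is $2$-Lipschitz in $\|\cdot\|_\infty$. Averaging (1) over $S_{j+1}$ gives, for every $\mathcal F_j$-measurable vector $g$,

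$$\mathbb E\big[\langle g,x_{j+1}-x_j\rangle\mid\mathcal F_j,A_j\big]=\alpha\,g(Y_j)\,[G(x_j)](Y_j).\tag{7}$$

### 4.2 A Lyapunov Function with Coordinatewise Descent

With $u_+=\max(u,0)$, define

$$V(x)=\min_{t\in\mathbb R}\Big\{t^2+\frac1\theta\sum_{y\in\mathcal Y}\big(|x(y)|-t\big)_+^2\Big\}.\tag{8}$$

**Lemma 1.** *For every $x\in\mathbb R^{\mathcal Y}$ there is a vector $g=g_x\in\mathbb R^{\mathcal Y}$ with the following properties.*

1. *$\frac49\|x\|_\infty^2\le V(x)\le\|x\|_\infty^2$ and $\|g\|_\infty\le\|x\|_\infty$.*
2. *$V(x+z)\le V(x)+2\langle g,z\rangle+\|z\|_2^2/\theta$ for all $z$.*
3. *The numbers $g(y)x(y)$ are nonnegative and sum to $V(x)$, and*
$$g(y)\,[G(x)](y)\le-\theta\,g(y)x(y)\qquad\text{for every }y\in\mathcal Y.$$

The proof is in Appendix B.1. The reason for part (3) is that $g(y)$ vanishes unless $|x(y)|$ is within a factor $1+\theta$ of $\|x\|_\infty$. At such a coordinate, the contraction pushes $x(y)$ toward zero.

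### 4.3 Handling the Time-Varying Policies: Counting Visits

The policies enter the proof only through the next lemma, which is proved in Appendix B.2.

**Lemma 2.** *For all $k\ge0$ and $y\in\mathcal Y$,*

$$n_k(y):=\sum_{j=k}^{k+m-1}\mathbb P_k(Y_j=y)\ \ge\ \frac{m\rho}{2}.$$

### 4.4 Establishing the Drift Inequality

**Proposition 2.** *For every $k\ge0$,*

$$\mathbb E_k[V(x_{k+m})]\le(1-m\alpha\rho\theta)\,V(x_k)+\frac{2m^2\alpha^2}{\theta^3}.$$

*Proof.* Let $g=g_{x_k}$. This vector is $\mathcal F_k$-measurable, and $\|g\|_\infty\le1/\theta$. By (6), $\|G(x_j)-G(x_k)\|_\infty\le2(j-k)\alpha/\theta$ for $j\ge k$. Hence (7) gives

$$\begin{aligned}
\mathbb E_k\big[\langle g,x_{k+m}-x_k\rangle\big]
&=\alpha\sum_{j=k}^{k+m-1}\mathbb E_k\big[g(Y_j)\,[G(x_j)](Y_j)\big]\\
&\le\alpha\sum_{y}n_k(y)\,g(y)\,[G(x_k)](y)+\frac{m^2\alpha^2}{\theta^2}\\
&\le-\frac{m\alpha\rho\theta}{2}\,V(x_k)+\frac{m^2\alpha^2}{\theta^2}.
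\end{aligned}$$

The last line uses Lemma 1(3) and Lemma 2. Now apply Lemma 1(2) with $z=x_{k+m}-x_k$, for which $\|z\|_2\le m\alpha/\theta$:

$$\mathbb E_k[V(x_{k+m})]\le(1-m\alpha\rho\theta)\,V(x_k)+\frac{2m^2\alpha^2}{\theta^2}+\frac{m^2\alpha^2}{\theta^3}.$$

The claim follows because $2\theta\le1$. ∎

### 4.5 Solving the Recursion

Put $v_k=\mathbb E[V(x_k)]$, $\eta=\alpha\rho\theta$, and $b=2m\alpha/(\rho\theta^4)$. Since $\rho\le1$, we have $\eta\le\alpha/2$ and $b\ge 8m\alpha/\theta^2$. We claim that

$$v_k\le(1-\eta)^k\|x_0\|_\infty^2+b\qquad\text{for all }k\ge0.\tag{9}$$

If $m\alpha>1$, then $v_k\le1/\theta^2\le b$ and there is nothing to prove. So assume $m\alpha\le1$.

For $k<m$, the bounds (6) and Bernoulli's inequality $1-k\eta\le(1-\eta)^k$ give

$$v_k\le\mathbb E\big[\|x_k\|_\infty^2\big]\le\|x_0\|_\infty^2+\frac{2k\alpha}{\theta^2}\le(1-\eta)^k\|x_0\|_\infty^2+\frac{3k\alpha}{\theta^2},$$

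which implies (9). Taking expectations in Proposition 2 gives

$$v_{k+m}-b\le(1-m\eta)(v_k-b).$$

Since $0\le1-m\eta\le(1-\eta)^m$, inequality (9) passes from $k$ to $k+m$, and so it holds for all $k$.

Finally, $\mathbb E[\|x_k\|_\infty^2]\le\frac94v_k$ by Lemma 1(1). Substituting $\theta=(1-\gamma)/2$ and $m=2r_b+1$ into (9) proves Theorem 1. ∎

## 5 Conclusion

The finite-time bound for Q-learning with time-varying policies follows from two facts. Every coordinate update is, in expectation and to first order, nonincreasing for one fixed Lyapunov function. Every coordinate is also updated often enough in expectation. How the policy depends on the iterates is irrelevant. We do not claim that the dependence of Corollary 2 on $\rho$ and $1-\gamma$ is optimal, and it would be interesting to know whether an equally short argument can reach the sharper rates known for fixed policies [10].

# Appendices

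## A Proofs of the Results in Section 3

### A.1 Proof of Corollary 1

The numbers $\lambda,\delta_b,\pi_{b,\min},\mu_{\pi_b,\min}$ all lie in $(0,1]$. Hence $c_1\le\rho(1-\gamma)/2$. If $|\mathcal S||\mathcal A|\ge2$, then $208\log2>144$ gives $c_2\ge72(2r_b+1)/(\rho(1-\gamma)^4)$, so Theorem 1 implies (5). If $|\mathcal S||\mathcal A|=1$, then $Q_k-Q^*=(1-\alpha(1-\gamma))^k(Q_0-Q^*)$, and the first term of (5) is already an upper bound. ∎

### A.2 Proof of Corollary 2

The stated $\alpha$ is less than $1$ and makes the variance term of Theorem 1 equal to $\xi^2/2$. For the stated $k$, the bias term is at most $\frac94\|Q_0-Q^*\|_\infty^2\,e^{-k\alpha\rho(1-\gamma)/2}\le\xi^2/4$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of Proposition 1

**(1)** Let $\mathcal S=\mathcal A=\{0,1\}$, $S_{k+1}=A_k$, $\mathcal R(s,a)=-a$, and $\gamma=1/2$. Then $Q^*(s,a)=-a$. The uniform policy $\pi_b$ gives $r_b=1$, $\delta_b=1/4$, and $\mu_{\pi_b,\min}=1/2$, so the printed $c_1$ is $\lambda/32$.

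Use (3) with the exponential softmax, $\epsilon=2\lambda$, and $\tau=1/\log(1/\lambda)<2$. Start from $S_0=0$, with $Q_0=Q^*$ except that $Q_0(1,1)=-2$. Let $\alpha<1$, and let $N_k$ count the visits to $(1,1)$ before time $k$. By induction, $\max_aQ_k(s,a)=0$ for both states, and $Q_k=Q^*$ except that

$$Q_k(1,1)=-1-(1-\alpha)^{N_k}.$$

In particular, $\pi_k(1\mid s)\le\lambda+e^{-1/\tau}=2\lambda$. A visit to $(1,1)$ requires playing action $1$ twice in a row, so $\mathbb E[N_k]\le4\lambda^2k$. By Jensen's inequality,

$$\mathbb E\big[\|Q_k-Q^*\|_\infty^2\big]=\mathbb E\big[(1-\alpha)^{2N_k}\big]\ge(1-\alpha)^{8\lambda^2k}.$$

Fix $T>0$, set $\alpha=T/k$, and let $k\to\infty$. Then (5) yields $e^{-8\lambda^2T}\le3e^{-c_1T}$. As $T$ is arbitrary, $c_1\le8\lambda^2$.

**(2)** Choose $\gamma$ so close to $1$ that $\alpha(1-\gamma)<2<\alpha(1+\gamma)$. Both versions of $c_1$ are at most $(1-\gamma)/2$, so $\alpha<1/c_1$. Take one action, zero rewards, and the cycle $S_k=k\bmod3$. Assumption 1 holds and $Q^*=0$.

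The polynomial $z^3-\alpha\gamma z+\alpha-1$ is positive at $-1$, so it has a real root $z<-1$. Set $Q_0(s)=z^{s-2}$ for $s=0,1,2$, so that $\|Q_0\|_\infty=1$. Since $z^3=1-\alpha+\alpha\gamma z$, induction in (1) gives $Q_k(S_{k+i})=z^{k+i-2}$ for $i=0,1,2$. Hence $\|Q_k-Q^*\|_\infty=|z|^k\to\infty$. ∎

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 1

The objective in (8) is differentiable and coercive in $t$. At a minimizer $t$ its derivative vanishes, so $t=\theta^{-1}\sum_y(|x(y)|-t)_+\ge0$. Define

$$g(y)=\theta^{-1}\operatorname{sgn}(x(y))\,\big(|x(y)|-t\big)_+ .$$

Then

$$\|g\|_1=t,\qquad V(x)=t^2+\theta\|g\|_2^2,\qquad \|x\|_\infty\le t+\theta\|g\|_\infty\le(1+\theta)t.\tag{10}$$

**(1)** Evaluating the objective in (8) at $\|x\|_\infty$ gives $V(x)\le\|x\|_\infty^2$. Together with (10) and $\theta\le1/2$, this yields

$$\|g\|_\infty^2\le t^2\le V(x)\le\|x\|_\infty^2\le\tfrac94t^2\le\tfrac94V(x).$$

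**(2)** Since $|x(y)-\theta g(y)|\le t$, we have $(|x(y)+z(y)|-t)_+\le|\theta g(y)+z(y)|$. Using the same $t$ in the definition of $V(x+z)$ gives

$$V(x+z)\le t^2+\frac{\|\theta g+z\|_2^2}{\theta}=V(x)+2\langle g,z\rangle+\frac{\|z\|_2^2}{\theta}.$$

**(3)** We have $g(y)x(y)=|g(y)|\,(t+\theta|g(y)|)\ge0$, and by (10) these numbers sum to $V(x)$. The remaining inequality is trivial if $g(y)=0$. Otherwise $|x(y)|>t$, so (10) gives $\|x\|_\infty\le(1+\theta)|x(y)|$. By contraction and $\gamma=1-2\theta$,

$$\big|[\mathcal H(Q^*+x)-Q^*](y)\big|\le\gamma(1+\theta)|x(y)|\le(1-\theta)|x(y)|.$$

Therefore $g(y)\,[G(x)](y)\le(1-\theta)g(y)x(y)-g(y)x(y)=-\theta\,g(y)x(y)$. ∎

### B.2 Proof of Lemma 2

Write $y=(s,a)$ and $r=r_b$. By (2), $\pi_j\ge\lambda\pi_b$ entrywise, so $\mathbb P_j(S_{j+1}=s')\ge\lambda P_{\pi_b}(S_j,s')$ for all $j$ and $s'$. Iterating with the tower property gives $\mathbb P_j(S_{j+i}=s)\ge\lambda^iP_{\pi_b}^i(S_j,s)$. Choosing the action $a$ costs one more factor of $\lambda$, so

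$$\mathbb P_j(Y_{j+i}=y)\ge\lambda^{r+1}P_{\pi_b}^i(S_j,s)\qquad(0\le i\le r).$$

The weights $w_i=2^{-r}\binom ri$ sum to one and satisfy $\sum_iw_iP_{\pi_b}^i=((I+P_{\pi_b})/2)^r$. Hence (4) gives

$$\sum_{i=0}^rw_i\,\mathbb P_j(Y_{j+i}=y)\ge\lambda^{r+1}\delta_b=\rho.$$

Apply $\mathbb E_k$ and sum over $j=k,\dots,k+r$. Only the times $k,\dots,k+2r$ occur on the left, each with total weight at most one. Thus $n_k(y)\ge(r+1)\rho\ge m\rho/2$. ∎
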